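# Safe Dynamic State Estimation: The Optimal Trade-off Between Unsafe Actions and Diagnosis Time

Claude

*Autonomous unpublished manuscript*

**Abstract—** We consider adaptive estimation of a discrete state when each action is unsafe in some states, so that the actions known to be safe change with the measurements. There are $n$ states and the outcomes are given by a table. An unsafe action causes an observable protective trip and leaves the state unchanged. We give a greedy strategy that trips at most $r$ times and uses $O((r+1)n^{1/(r+1)})$ times as many actions as the best strategy that never trips, both in the worst case and on average. Under the randomized exponential time hypothesis, the exponent $1/(r+1)$ is optimal among polynomial-time strategies for every fixed $r$. It remains optimal for strategies that may exceed the limit on trips, or fail altogether, with probability $0.99$. For general tables, tolerating additional trips therefore improves the exponent, whereas tolerating any fixed probability of a trip below one does not.

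## I. INTRODUCTION AND MOTIVATION

An aircraft electric power system with few sensors can locate faults by switching contactors and watching the response. The same switching can harm the system, for instance by connecting an unhealthy generator to an essential bus. Control protocols for these systems are synthesized to exclude such events [17]. Whether a diagnostic action causes one depends on the unknown state.

Maillet, Xu, Ozay and Murray [13] used adaptive submodularity [9] to show that greedy switching attains a fraction $1-1/e$ of the optimal expected uncertainty reduction. They left open what can be guaranteed once potentially unsafe actions are disallowed. The obstacle is that a nearly uninformative action can be valuable because it shows another action to be safe.

Later work treats faulty sensors [18], randomly varying action sets [8], and outcome-dependent costs [15]. The closest model is that of [16], where tests obey a given partial order and polynomial inapproximability follows from a planted subgraph conjecture. Clearing hazards in succession also resembles the minimum monotone satisfying assignment problem [1], [3], [7]. These hardness results concern constraints that must hold exactly. They do not cover a controller that gambles on unlikely hazards.

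This paper determines what such gambling achieves for general outcome tables. A cautious greedy strategy with $r$ trips comes within a factor $O((r+1)n^{1/(r+1)})$ of the best safe strategy (Theorem 1). Under the randomized exponential time hypothesis, every polynomial-time strategy with a better exponent trips more than $r$ times with probability close to one on some instances (Theorem 2). On those instances, $n^{o(1)}$ safe actions would have sufficed. Under the same hypothesis, no constant can replace $1-1/e$ for efficient safe strategies (Corollary 1).

The main ingredient is a family of instances built from Boolean formulas. A satisfying assignment yields a small set of actions that clear one another's hazards. If there is no such assignment, every short sequence of actions learns almost nothing except by tripping.

## II. PROBLEM SETUP

### A. General problem description

The system is in a fixed, unknown state. A fault detection controller repeatedly selects a configuration and reads the sensors. If the configuration is unsafe in the actual state, a protection device intervenes. We call this a *trip*. The controller observes the trip, the state is unchanged, and estimation continues.

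As in [13], the outcome of every action in every state is computed offline. Running times are measured in the size of this table.

### B. Mathematical formulation

Let $\Omega$ be a set of $n$ states with prior $\mathbb P$, and let $\mathcal V$ be the set of actions. Action $v$ in state $x$ has outcome $\mu(v,x)$. A trip is the outcome $\bot$, and
$$U_v=\{x:\mu(v,x)=\bot\}$$
is the *hazard* of $v$. We write $S_t$ for the set of states consistent with the first $t$ outcomes.

The goal is given by a partition of $\Omega$ into at least two *diagnoses*. These can be single states, fault classes, or the sets left after exhausting all informative safe actions.

A strategy $\sigma$ is *complete* if, in every state, it stops with $S_t$ inside one diagnosis. It is *safe* if it trips in no state. Its number of actions in state $x$ is $k_\sigma(x)$. We assume that a safe complete strategy exists, and define
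$$k^*=\min_{\sigma\text{ safe, complete}}\ \max_x k_\sigma(x).$$
Throughout, $\log$ has base two.

## III. STRATEGY

### A. Cautious greedy strategy

Fix an integer $r\ge0$ and put
$$B=\lceil n^{1/(r+1)}\rceil,\qquad \rho=(r+1)n^{1/(r+1)}.$$
The *level* of a set $S$ with $|S|\ge2$ is the integer $j\in\{0,\dots,r\}$ with $B^j<|S|\le B^{j+1}$. Let $\theta=B^j$. An action is *permitted* at $S$ if
$$|S\cap U_v|<\theta. \tag{1}$$

The outcomes of $v$ partition $S$. Let $M_v$ be a part of largest cardinality, and let $L_v=S\setminus M_v$. Give each state the weight $w(x)=\mathbb P[x]+n^{-2}$. Let $Q(S)$ count the unordered pairs in $S$ that have different diagnoses. The strategy $\pi_r$ chooses a permitted action maximizing the score
$$\Delta(v\mid S)=\frac{|L_v|}{\theta}+\frac{w(L_v)}{w(S)}+\frac{Q(S)-Q(M_v)}{Q(S)}. \tag{2}$$
Denote the maximum by $\Delta^*(S)$.

The reweighting comes from [12], pair counting from [4], [10], and the use of a sum of normalized gains from [14]. The thresholds in (1) are spaced as in the egg-dropping puzzle.

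### B. Worst-case performance guarantees

**Proposition 1:** Let $\sigma$ be safe and complete, and let $Q(S)>0$. Then a permitted action exists, and
$$\Delta^*(S)\ge\frac1{2\max_x k_\sigma(x)},\qquad
w(S)\le4\Delta^*(S)\sum_{x\in S}w(x)k_\sigma(x).$$

*Proof:* Run $\sigma$ from its beginning, answering each action $v_i$ with the outcome of $M_{v_i}$. All these parts are computed in the fixed set $S$. Put $R_0=S$ and $R_i=R_{i-1}\cap M_{v_i}$. Continue while
$$|S\setminus R_i|<\theta,\qquad w(R_i)>w(S)/2,\qquad Q(R_i)>0. \tag{3}$$

Every state in $R_i$ produces the simulated history. While (3) holds, $\sigma$ therefore cannot stop, and its next action is safe on $R_i$. That action is permitted at $S$, by the first inequality.

Let $\ell\ge1$ be the first index at which (3) fails. We have $S\setminus R_\ell=\bigcup_{i\le\ell}L_{v_i}$. Also, a pair not contained in $R_\ell$ fails to be contained in some $M_{v_i}$. Whichever inequality fails, the corresponding terms of (2) sum to at least $1/2$ over $v_1,\dots,v_\ell$. Hence $\Delta^*(S)\ge1/(2\ell)$.

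Finally, $k_\sigma(x)\ge\ell$ on $R_{\ell-1}$, a set of weight greater than $w(S)/2$. Both claims follow. ∎

**Proposition 2:** In every state, $\pi_r$ terminates, trips at most $r$ times, and takes actions whose scores sum to at most $6\rho$.

*Proof:* Every outcome of $v$ removes at least $|L_v|$ states. A positive score implies $L_v\ne\emptyset$, so the strategy terminates.

By (1), no trip occurs at level $0$, and a trip at level $j\ge1$ leaves fewer than $B^j$ states. There is thus at most one trip at each of the levels $1,\dots,r$.

At most $B^{j+1}$ states are removed at level $j$. The first terms of (2) therefore sum to at most $(r+1)B\le2\rho$.

For the other two terms, let $x$ be the actual state. A step with $x\notin M_v$ at least halves $|S|$, so such steps contribute at most $2\log n$. For steps with $x\in M_v$, apply $1-u\le\ln(1/u)$ and telescope. Their second terms sum to at most $\ln(n^2+n)$. Their third terms sum to at most $1+\ln(n^2/2)$, where the $1$ accounts for the step at which $Q$ becomes zero.

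For $n\ge2$, these three bounds total at most $9\ln n$. Since $\rho\ge e\ln n$, the sum of all scores is at most $6\rho$. ∎

**Theorem 1:** The strategy $\pi_r$ is complete and trips at most $r$ times in every state. For every prior and every safe complete strategy $\sigma$,
$$\max_xk_{\pi_r}(x)\le12\rho\max_xk_\sigma(x),\qquad
\mathbb E[k_{\pi_r}]\le48\rho\,\mathbb E[k_\sigma].$$

*Proof:* All claims except the last follow directly from Propositions 1 and 2. For the last, remove from $\sigma$ the actions whose outcomes are already known, so that $1\le k_\sigma<n$. Summing over the decision nodes $S$ of $\pi_r$ gives
$$\begin{aligned}
\mathbb E[k_{\pi_r}]&\le\sum_Sw(S)
\le4\sum_xw(x)k_\sigma(x)\sum_{S\ni x}\Delta^*(S)\\
&\le24\rho\,(\mathbb E[k_\sigma]+1)\le48\rho\,\mathbb E[k_\sigma].\qquad∎
\end{aligned}$$

### C. Optimality of the guarantees

Call an instance *plain* if the prior is uniform, the diagnoses are single states, the outcomes lie in $\{0,1,\bot\}$, and a safe complete strategy exists. An *efficient controller* is a randomized polynomial-time algorithm that maps the table and the history to an action or a final answer. The randomized exponential time hypothesis (rETH) is stated in Appendix A.

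**Proposition 3:** There are a constant $c_1\ge2$ and a randomized algorithm with the following properties. The input is a 3-CNF formula with $\nu$ clauses, $\nu$ sufficiently large, and a power of two $G\le2^{\sqrt\nu}$. In time $2^{O(\nu/\log\nu)}$, the algorithm builds a plain instance with $N=G\nu^8$ states.

1. If the formula is satisfiable, then $k^*\le2^{(\log\nu)^{c_1}}$.
2. Otherwise, with probability $1-o(1)$, the following holds for every deterministic strategy using at most $G$ actions. All but a fraction $\nu^{-2}$ of the states either cause a trip or produce only zeros.

*Proof:* Given in Appendix B. ∎

**Theorem 2:** Assume rETH, and fix $c\ge1$ and $\eta>0$. No efficient controller names the actual state with probability at least $\eta$, on every plain instance with $n$ sufficiently large, within either of the following limits:

(a) $(k^*)^c\,n^{1/(r+1)-\varepsilon}$ actions and $r$ trips, for any fixed integer $r\ge0$ and any fixed $\varepsilon>0$;

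(b) $(k^*\log n)^c$ actions and $\log n/(\log\log n)^C$ trips, where $C$ is an absolute constant.

The probability is over the state and the controller's random choices.

*Proof:* Take $z$ copies of the instance in Proposition 3, called zones. A state is a $z$-tuple of zone states, and each action acts on one zone. This instance is plain, with $n=N^z$. If the formula is satisfiable, then $k^*\le z\,2^{(\log\nu)^{c_1}}$.

For (a), choose $z=r+1$ and $G=2^{\lfloor\sqrt\nu\rfloor}$. Then $n^{1/(r+1)}=G\nu^8$.

For (b), choose
$$z=\lfloor\nu/(\log\nu)^{c_1+2}\rfloor,\qquad G=2^{\lceil(\log\nu)^{c_1+1}\rceil},\qquad C=c_1+2.$$
Then $\log n=\Theta(\nu/\log\nu)$.

In both cases the table has size $2^{O(\nu/\log\nu)}$, and for large $\nu$ the limit on trips is less than $z$. For satisfiable formulas we have $k^*=G^{o(1)}$, so the limit on actions is at most $G$.

Say that a deterministic strategy *succeeds* in a state if it names that state after at most $G$ actions and fewer than $z$ trips. Success requires a zone without a trip.

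Suppose that conclusion 2 of Proposition 3 holds. Fix one zone and the states of all the others. The strategy, cut off after $G$ actions, induces a strategy for this zone. Among the zone states that cause no trip there, all but $\nu^{-2}N$ produce the same history. At most one of the states with that history is named correctly. A union bound over the zones shows that the fraction of successes is at most
$$z(\nu^{-2}+1/N)\le2/\nu.$$

Now suppose that the controller exists. Draw its random choices, simulate it for at most $G$ actions in every state, and accept if the fraction of successes exceeds $\eta/2$. A satisfiable formula is accepted with probability at least $\eta/2$. An unsatisfiable one is accepted with probability $o(1)$. A constant number of repetitions decides 3-SAT in time $2^{O(\nu/\log\nu)}$, contradicting rETH. ∎

By Markov's inequality, Theorem 2(a) also applies to limits stated in expectation. If the expected number of trips may be a fixed real number $s\ge0$, the optimal exponent under rETH is $1/(\lfloor s\rfloor+1)$.

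The objective of [13] is the expected uncertainty reduction $F=1-\mathbb E[\mathbb P[S_k]]$ after $k$ actions. On a plain instance, a safe strategy reaches $F=1-1/n$ within $k^*$ actions.

**Corollary 1:** Assume rETH, and fix $\varepsilon,\eta\in(0,1)$. No efficient controller using at most $n^{1-\varepsilon}$ actions achieves
$$F\ge2\,\mathbb P[\text{some trip occurs}]+\eta$$
on every sufficiently large plain instance with $k^*\le n^\varepsilon$.

*Proof:* Use one zone with $G=2^{\lfloor\sqrt\nu\rfloor}$. Suppose that conclusion 2 holds and that a deterministic strategy trips with probability $q$. The all-zero history has probability at least $1-q-\nu^{-2}$, and $\mathbb E[\mathbb P[S_k]]$ is at least the square of its probability. Hence $F-2q\le2\nu^{-2}$. Proceed as in Theorem 2, accepting when $F-2q>\eta/2$. ∎

## IV. IMPLEMENTATION

**Algorithm 1** Cautious greedy strategy

**Input:** Table $\mu$, prior $\mathbb P$, diagnoses, and $r$.
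**Output:** The diagnosis of the actual state.

1. Set $S=\Omega$.
2. While $Q(S)>0$:
   - Compute the level of $S$ and the threshold $\theta$.
   - Among the actions satisfying (1), perform one, $v$, that maximizes (2).
   - Observe the outcome $y$ and set $S=\{x\in S:\mu(v,x)=y\}$.
3. Return the diagnosis containing $S$.

Each iteration scans the table once and groups states by outcome and diagnosis. The algorithm needs neither $k^*$ nor a safe strategy as input.

## V. EXAMPLES

### A. Filtering the original greedy strategy

Take $\Omega=\{1,\dots,n\}$, with $n$ odd and a uniform prior. One safe action tests for state $1$. For each pair $\{2i,2i+1\}$, a safe action reports the state if it lies in the pair, and reports $0$ otherwise. A further $\lceil\log(n+1)\rceil$ actions report the bits of the state, but trip in state $1$.

Testing state $1$ first gives $k^*=O(\log n)$. The greedy rule of [13], restricted to actions known to be safe, always prefers an untested pair. It uses $(n-1)/2$ actions in state $1$. Looking ahead repairs this example. Under rETH, Theorem 2 excludes an efficient repair in general.

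### B. Choosing the number of trips

| Trips allowed | Factor in Theorem 1 |
|---|---|
| $0$ | $O(n)$ |
| $1$ | $O(n^{1/2})$ |
| $2$ | $O(n^{1/3})$ |
| $\lceil\log n/\log\log n\rceil$ | $O(\log^2n)$ |
| $\lceil\log n\rceil$ | $O(\log n)$ |

Under rETH, the exponents in the first three rows are optimal. The number of trips in the last two rows is optimal up to a power of $\log\log n$.

## VI. CONCLUSIONS AND FUTURE DIRECTIONS

A greedy rule with a shrinking hazard threshold attains the exponent $1/(r+1)$ with $r$ observable trips. Under rETH, no efficient strategy improves this exponent on general tables, even with a small constant probability of success.

The lower bound concerns prescribed lists of actions with arbitrary hazards. It leaves room for better guarantees on structured circuits, such as those in which every combination of contactors is an action. It would also be useful to obtain Theorem 2, with its arbitrarily small success probability, from a weaker hypothesis.

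## APPENDIX

### A. Background results in complexity

The hypothesis rETH states that, for some $\kappa>0$, no bounded-error randomized algorithm decides 3-SAT on $\nu$ variables in time $O(2^{\kappa\nu})$. By the sparsification lemma [11], it also excludes time $2^{o(\nu)}$ when $\nu$ counts clauses.

**Theorem 3** (nearly linear PCP theorem [5]): There are constants $c_0\ge1$ and $\delta_0>0$, and a polynomial-time map from 3-CNF formulas with $\nu$ clauses to 3-CNF formulas with $m=O(\nu(\log\nu)^{c_0})$ clauses, with the following properties. A satisfiable input gives a satisfiable output. For an unsatisfiable input, every assignment violates at least a fraction $\delta_0$ of the output clauses.

We also use Hoeffding's inequality: the average of $N$ independent indicators exceeds its mean by $\gamma$ with probability at most $e^{-2\gamma^2N}$.

### B. Proof of Proposition 3

Grouping the variables of a short PCP is common in reductions from the exponential time hypothesis, for example [6]. Layered amplification appears in [1], [3]. The hash functions below form a lossless expander [2].

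Apply Theorem 3 to obtain a formula $\varphi$ with $m$ clauses. Set
$$\gamma=\nu^{-3},\quad t=\lceil\delta_0^{-1}\ln(1/\gamma)\rceil,\quad a=3t,\quad p=\lceil(\log\nu)^{c_0+2}\rceil,\quad D=2\nu.$$
Split the variables of $\varphi$ into $p$ blocks of $b=O(\nu/\log^2\nu)$ bits each, padding if necessary. For large $\nu$ we have $a\le p$ and $b\le\nu$.

A *check* is an ordered $t$-tuple of clauses. Let $\mathcal T$ be the set of all $m^t$ checks. If $\varphi$ is unsatisfiable, each assignment satisfies at most $(1-\delta_0)^t|\mathcal T|\le\gamma|\mathcal T|$ checks. For each check $\tau$, fix a set $I(\tau)$ of exactly $a$ blocks containing its variables.

**Lemma 1:** Let $h_1,\dots,h_D$ be independent uniformly random functions from $\{0,1\}^b$ to a set $\Lambda$ of size $16^aG$. With probability $1-o(1)$, every $W\subseteq\{0,1\}^b$ with $|W|\le G$ satisfies
$$\frac1D\sum_{s=1}^D|h_s(W)|\ge\Big(1-\frac1{2a}\Big)|W|. \tag{4}$$

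*Proof:* Fix $W$ of size $j\ge1$ and reveal its $Dj$ hash values in turn. Each repeats an earlier value of the same function with conditional probability at most $16^{-a}$. The probability of at least $Dj/(2a)$ repeats is therefore at most
$$2^{Dj}(16^{-a})^{Dj/(2a)}=2^{-Dj}.$$
There are at most $2^{bj}$ sets of size $j$, and $\sum_{j\ge1}2^{(b-D)j}=o(1)$. ∎

Draw such functions. A *sketch* assigns to every block $i$ a pair $(s_i,z_i)\in\{1,\dots,D\}\times\Lambda$. A *view* $\omega$ consists of:

- a check $\tau$;
- strings $\xi_i\in\{0,1\}^b$ for $i\in I(\tau)$, which together satisfy $\tau$;
- a pair $(s_i,z_i)$ for every $i\notin I(\tau)$.

The blocks in $I(\tau)$ are *open* in $\omega$. A *child* of $\omega$ is a sketch obtained by choosing a seed $s_i$ for each open block and replacing $\xi_i$ by $(s_i,h_{s_i}(\xi_i))$. Each view has exactly $D^a$ children. For a set $A$ of views, let $\Gamma(A)$ be the set of all their children.

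There are $(D|\Lambda|)^p$ sketches, and the number of views is at most
$$m^t\,2^{ab}(D|\Lambda|)^p=2^{O(\nu/\log\nu)}. \tag{5}$$

**Lemma 2:** If $\varphi$ is unsatisfiable and (4) holds, then every set $A$ of at most $G$ views satisfies
$$|\mathcal T|\,|\Gamma(A)|\ge\frac{D^a|A|}{2\gamma}.$$

*Proof:* Let $f_i(\xi)$ count the views in $A$ whose block $i$ is open and contains $\xi$. List the at most $G$ strings with $f_i(\xi)>0$ in nonincreasing order of $f_i$. Decode a pair $(s,z)$ in block $i$ as the first listed string with $h_s(\xi)=z$, or as the zero string if there is none. Every sketch now decodes to a full assignment.

Let $W$ be an initial segment of the list. For each $s$, exactly $|h_s(W)|$ members $\xi$ of $W$ are recovered from $(s,h_s(\xi))$. The function $f_i$ is a nonnegative combination of indicators of initial segments. Thus (4) gives
$$\sum_\xi f_i(\xi)\Pr_s[\xi\text{ is not recovered}]\le\frac1{2a}\sum_\xi f_i(\xi).$$
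Sum over $i$, and use $\sum_{i,\xi}f_i(\xi)=a|A|$. For a uniformly random view in $A$ and a uniformly random child of it, the expected number of wrongly decoded open blocks is at most $1/2$.

Call a pair consisting of a view in $A$ and one of its children *faithful* if all open blocks are decoded correctly. We have shown that there are at least $D^a|A|/2$ faithful pairs.

Now fix a sketch $u$. A view that forms a faithful pair with $u$ is determined by its check: the open blocks come from decoding $u$, and the other blocks are copied from $u$. Moreover, the assignment decoded from $u$ satisfies this check. Hence $u$ belongs to at most $\gamma|\mathcal T|$ faithful pairs. Comparing the two counts proves the lemma. ∎

We can now prove Proposition 3.

*The instance.* Let $\Omega=\{1,\dots,N\}$ and $T=\lceil\log(GD^a/\gamma)\rceil$. For every layer $d\in\{0,\dots,T\}$, sketch $u$ and check $\tau$, draw a set $C(d,u,\tau)\subseteq\Omega$. Each state belongs to this set with probability $2^{-d}$, and all these choices are independent.

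For a layer $d$ and a view $\omega$ with check $\tau$, define a hazard and an *alarm set* by
$$U(d,\omega)=\bigcup_{u\in\Gamma(\{\omega\})}\ \bigcup_{\tau'\in\mathcal T}C(d+1,u,\tau'),\qquad
Y(d,\omega)=\bigcup_{u\in\Gamma(\{\omega\})}C(d,u,\tau).$$
At $d=T$ the hazard is defined to be empty.

For each of the $\lceil\log(N+1)\rceil$ bit positions $\ell$ there is an action $(d,\omega,\ell)$. Its outcome in state $x$ is $\bot$ on $U(d,\omega)$, bit $\ell$ of $x$ on $Y(d,\omega)\setminus U(d,\omega)$, and $0$ elsewhere.

For every state, add a *probe* that returns $1$ in that state and $0$ in all others. The probes make the instance plain. By (5), the table can be built in time $2^{O(\nu/\log\nu)}$.

*Satisfiable formulas.* Fix a satisfying assignment. Call a sketch or view *true* if all its strings and hash values agree with this assignment. There are at most $|\mathcal T|D^p$ true views, and their children are true. For every true sketch $u$ and every check $\tau$, some true view with check $\tau$ has $u$ as a child. Therefore, for $d<T$,
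$$\bigcup_{\omega\text{ true}}U(d,\omega)=\bigcup_{\omega\text{ true}}Y(d+1,\omega). \tag{6}$$

Process the layers in the order $T,T-1,\dots,0$. In each layer, take the true views in turn and perform the actions for all bit positions. If the bits of a view are not all zero, they spell the state, and we stop.

Layer $T$ is safe. If layer $d+1$ produces only zeros, the state lies outside the right side of (6), so layer $d$ is safe. Every alarm set in layer $0$ equals $\Omega$, so the state is eventually identified. Hence
$$k^*\le(T+1)\,|\mathcal T|\,D^p\,\lceil\log(N+1)\rceil\le2^{(\log\nu)^{c_0+4}}$$
for large $\nu$. This proves conclusion 1 with $c_1=c_0+4$.

*Unsatisfiable formulas.* Fix hash functions satisfying (4). Before drawing the sets $C$, fix a sequence of at most $G$ pairs $(d,\omega)$. Call a state *lucky* if, for some $j$, it lies in the alarm set of the $j$th pair and in none of the first $j$ hazards.

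Let $A_{d,j}$ be the set of views used in layer $d$ among the first $j$ pairs. Put
$$\alpha_j=\sum_{d\le T}2^{-d}D^a|A_{d,j}|,\qquad
\beta_j=\sum_{d<T}2^{-d-1}|\mathcal T|\,|\Gamma(A_{d,j})|.$$
A given state lies in one of the first $j$ alarm sets with probability at most $\alpha_j$. The number $\beta_j$ is the sum of the membership probabilities of the distinct sets $C$ that make up the first $j$ hazards. By independence, the state avoids these hazards with probability at most $e^{-\beta_j}$.

Apply Lemma 2 in each layer $d<T$. The term $d=T$ of $\alpha_j$ is at most $\gamma$, so
$$\alpha_j\le4\gamma\beta_j+\gamma. \tag{7}$$

Let $j\ge0$ be the last index with $\beta_j\le\ln(1/\gamma)$. A lucky state either lies in one of the first $j$ alarm sets, or there is a $(j+1)$st pair and the state avoids the first $j+1$ hazards. By (7), the probability of being lucky is at most
$$4\gamma\ln(1/\gamma)+2\gamma.$$

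These events are independent across states. By Hoeffding's inequality, the lucky fraction exceeds this bound by $\gamma$ with probability at most $e^{-2\gamma^2N}=e^{-2G\nu^2}$. By (5), there are at most $2^{\nu G}$ sequences. With probability $1-o(1)$, every sequence therefore has a lucky fraction of at most $4\gamma\ln(1/\gamma)+3\gamma$.

Finally, take any deterministic strategy with at most $G$ actions, and list the actions it performs when every answer is zero. Consider a state that causes no trip and produces a nonzero outcome. Its run follows this list up to and including the first such outcome. The state is thus either the target of a listed probe or lucky for the listed pairs $(d,\omega)$. The fraction of such states is at most
$$4\gamma\ln(1/\gamma)+3\gamma+G/N\le\nu^{-2}$$
for large $\nu$. This proves conclusion 2. ∎
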